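# Optimal confidence intervals for averages of a convex median curve

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Y_1,\dots,Y_n$ be independent with medians $f(i/n)$, where $f$ is convex and nothing else is known. We determine how accurately a weighted average $\int wf$ can be located in this model. We construct one confidence interval from residual signs, with guaranteed coverage in finite samples. Under the usual growth condition at the medians its length is $O((n\log n)^{-2/5})$, and no estimator converges faster. Now suppose that $f''$ is bounded above and below, and that the errors happen to be identically distributed, with a density bounded above and below near zero. Then the least length of a valid interval is governed by an explicit modulus of the error distribution, which ranges from $n^{-1/2}$ to $n^{-4/9}$. The same interval attains this length at every such distribution, up to a factor $\log^2n$. It is asymptotically efficient if the density is Hölder continuous at the median with exponent above $1/8$, and this exponent cannot be lowered.

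## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent observations taken at the points $x_i=i/n$. All that is assumed about their distributions is that

$$f(x_i)\text{ is a median of }Y_i\tag{1}$$

for an unknown convex function $f:[0,1]\to\mathbb R$. This is the model of Dümbgen [8], who obtained a confidence band for $f$ from multiscale sign-tests. Our target is the weighted average

$$\theta(f):=\int_0^1w(x)f(x)\,dx .$$

The weight $w\not\equiv0$ is Lipschitz continuous on an interval $[a,b]\subset(0,1)$, vanishes elsewhere, and satisfies $|w|\le1$. Integration by parts shows that smoothly weighted average slopes are included. For fixed $\alpha\in(0,1/2)$, a data-dependent interval $I$ is called *valid* if

$$\mathbb P(\theta(f)\in I)\ge1-\alpha\quad\text{whenever (1) holds.}\tag{2}$$

The band in [8] shrinks at the same rate as in Gaussian regression, so for bands the weak assumption (1) costs nothing in rate. For averages the Gaussian rate is $n^{-1/2}$. Medians, however, do not commute with averaging, and it is unclear whether local errors can be made to cancel. We answer this question with a single valid interval $\hat I$ and two lower bounds.

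* In general almost no cancellation is possible. Under the condition on the errors used in [8], the minimax rate for $\theta(f)$ is exactly $(n\log n)^{-2/5}$, and $\hat I$ attains it (Theorem 2).
* If the errors are in fact identically distributed, the price of validity depends on how far their distribution function is from linear at distance about $n^{-4/9}$ from the median. Up to logarithms, $\hat I$ is as short as a valid interval designed with knowledge of the true distribution. For moderately smooth densities it attains the efficiency bound (Theorem 3).

Sign-based bands for isotonic curves are due to Dümbgen and Johns [9]. For bands and point values in Gaussian models see Dümbgen [7], Cai, Low and Xia [3], and Datta, Mukherjee and Sen [6]. Linear functionals of quantile curves were treated by Chaudhuri, Doksum and Samarov [4] and Belloni et al. [1], whose inference is asymptotic and assumes smooth conditional densities. Chernozhukov, Hansen and Jansson [5] obtain exact inference from signs in parametric quantile models.

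Several of our tools come from elsewhere. Moment matching, and unbiased estimation of a Fourier approximation, were used by Lepski, Nemirovski and Spokoiny [14] for the $L_1$ norm of a Gaussian signal; see also [2, 10]. There the functional is nonsmooth, whereas here it is linear and the difficulty lies in the errors. The exponent $4/9$ is Ingster's detection rate [12], and our quadratic test follows the confidence balls of Robins and van der Vaart [15]. Bounding a bias by the spread of independent copies is related to [13].

Section 2 introduces the test statistics, and Section 3 defines $\hat I$ and proves (2). Section 4 states the results on length and proves the upper bounds. The lower bounds are proved in Section 5, and Section 6 gives examples.

Derivatives of convex functions are right derivatives. Constants $c,C>0$ depend only on $w$, $\alpha$ and the constant $K$ of Section 4. The symbol $\tilde O$ hides powers of $\log n$. We put $\mathcal J:=[a/2,(1+b)/2]$.

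## 2. Definition of the test statistics

### 2.1. Sign vectors and a pilot set

A *sign vector* of a function $g$ is any $\sigma\in\{-1,1\}^n$ with $\sigma_i(Y_i-g(x_i))\ge0$ for all $i$. The largest one is denoted by $\sigma(g)$, so $\sigma_i(g)=1$ if and only if $Y_i\ge g(x_i)$. By (1), ties can be broken at random to give a sign vector $\xi$ of $f$ such that the pairs $(Y_i,\xi_i)$ are independent and each $\xi_i$ is uniform on $\{-1,1\}$.

Put $\tau:=(8\log n)^{1/2}$. For independent variables with $|X_i|\le b_i$, Hoeffding's inequality gives

$$\mathbb P\Big(\sum_i(X_i-\mathbb EX_i)>\tau\big(\textstyle\sum_ib_i^2\big)^{1/2}\Big)\le n^{-4}.\tag{3}$$

Let $G:=\lceil\log n\rceil$. The multiples of $G$ form the set $\mathcal I_0$ of *pilot* indices. The other indices, called *main*, are assigned alternately to $\mathcal I_1$ and $\mathcal I_2$. A *run* is a set of consecutive elements of one of these three sets.

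Let $\mathcal C_0$ be the set of convex functions having a sign vector $\sigma$ with

$$\Big|\sum_{i\in B}\sigma_i\Big|\le\tau|B|^{1/2}\quad\text{for all runs }B\subset\mathcal I_0 .$$

This is a simple variant of the confidence set in [8]. It depends only on the pilot data, and $\mathbb P(f\notin\mathcal C_0)\le2n^{-2}$ by (3).

### 2.2. A sharpened sign-test

The power of a test based on $k$ signs rises from near $0$ to near $1$ as their mean moves over a distance of order $k^{-1/2}$. We need a statistic whose expectation does so over a distance of order $(k\log n)^{-1/2}$. It will take values outside $[0,1]$, but these are small enough to be averaged out.

Let $\Psi$ be the distribution function with density proportional to $(\sin(u/4)/u)^4$. Its characteristic function $\varphi$ vanishes outside $[-1,1]$, and $\Psi(-u)=1-\Psi(u)\le Cu^{-3}$ for $u>0$. Put $\lambda:=(1+(\log n)/100)^{1/2}$. For $z\in[-1,1]^k$ with mean $\bar z$ define

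$$\Phi(z):=\frac12+\frac1\pi\int_0^\lambda\varphi(t/\lambda)\,\operatorname{Im}\prod_{j=1}^k\Big(1+\frac{\mathrm itz_j}{\sqrt k}\Big)\frac{dt}t,\qquad
\nu(z):=\max_T\Big(-\frac1k\sum_{j\in T}z_j\Big),$$

where $T$ ranges over all intervals of indices, including the empty one. With the cutoff $\chi(s):=\min\{1,(2-k^{1/4}s)^+\}$ let

$$A(z):=\chi(\nu(z))\,\Psi(\lambda\sqrt k\,\bar z),\qquad
\hat A(z):=\chi(\nu(z))\big[\chi(\bar z)\Phi(z)+1-\chi(\bar z)\big].$$

The function $A$ takes values in $[0,1]$ and is nondecreasing in each coordinate. For $r\ge0$,

$$A(z)\ge\Psi(\lambda\sqrt k\,r)\ \text{ if all }z_j\ge r,\qquad A(z)\le\Psi(-\lambda\sqrt k\,r)\ \text{ if all }z_j\le-r.\tag{4}$$

Let $M:=\max\{1,\sup|\hat A|\}$. Let $\beta$ be the supremum of $|\mathbb E\hat A(\sigma)-A(\mathbb E\sigma)|$ over all vectors $\sigma$ of $k$ independent signs whose means are $\le0$ on some interval of indices and $\ge0$ elsewhere. Both numbers depend only on $(n,k)$.

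**Lemma 1.** *For $k\le n$ we have $M=\tilde O(n^{1/200})$ and $\beta=\tilde O(n^{1/200}k^{-1/4})$.*

*Proof.* Put $v:=k^{-1}\sum z_j^2$. The product in $\Phi$ has modulus in $[1,e^{t^2v/2}]$ and argument $\vartheta=\sum_j\arctan(tz_j/\sqrt k)$. Here $|\vartheta|\le t\sqrt k$ and $|\vartheta-t\sqrt k\bar z|\le t^3v$. The first inequality gives

$$|\Phi|\le\tfrac12+e^{\lambda^2/2}\int_0^\lambda\min(\sqrt k,1/t)\,dt=\tilde O(n^{1/200}),$$

which bounds $M$. By Fourier inversion, $\Psi(\lambda u)=\frac12+\frac1\pi\int_0^\lambda\varphi(t/\lambda)\sin(tu)\,dt/t$. So the second inequality gives

$$|\Phi(z)-\Psi(\lambda\sqrt k\bar z)|\le Cv\,n^{1/200}.\tag{5}$$

Let $\sigma$ be as in the definition of $\beta$, and let $\mu:=\mathbb E\sigma$. By Doob's inequality, $\mathbb E|\nu(\sigma)-\nu(\mu)|$ and $\mathbb E|\bar\sigma-\bar\mu|$ are at most $4k^{-1/2}$. The function $\chi$ has Lipschitz constant $k^{1/4}$, and $\mathbb E\Phi(\sigma)=\Phi(\mu)$ by independence. Hence $|\mathbb E\hat A(\sigma)-\hat A(\mu)|=\tilde O(n^{1/200}k^{-1/4})$.

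Finally, writing $\Psi$ for $\Psi(\lambda\sqrt k\bar\mu)$,

$$\hat A(\mu)-A(\mu)=\chi(\nu(\mu))\chi(\bar\mu)(\Phi(\mu)-\Psi)+\chi(\nu(\mu))(1-\chi(\bar\mu))(1-\Psi).$$

The sign pattern of $\mu$ implies $k^{-1}\sum|\mu_j|=\bar\mu+2\nu(\mu)$. If the first term is nonzero, then $v\le6k^{-1/4}$, and (5) applies. If the second term is nonzero, then $\bar\mu\ge k^{-1/4}$, so $1-\Psi\le Ck^{-3/4}$. □

## 3. Definition and validity of the interval

We set $\hat I:=I_1\cap I_2$, with $I_1$ and $I_2$ as follows.

### 3.1. The interval $I_1$

Put

$$m:=\lceil(n\log n)^{1/5}\rceil,\quad h:=(b-a)/m,\quad k:=\lfloor nh/10\rfloor,\quad L:=\lceil\log^2n\rceil .$$

We suppose that $n>\max(8,1/\alpha)$, $nh\ge30$ and $[a-h,b+h]\subset\mathcal J$. For the finitely many other $n$, let $\hat I:=\mathbb R$.

Let $t_j:=a+jh$ for $0\le j\le m$. Choose $w_j$ such that $\theta(g)=\sum_jw_jg(t_j)$ whenever $g$ is linear on each $[t_j,t_{j+1}]$. Then $|w_j|\le h$.

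Let $[y_j,y_j+W_j]$ and $[s_j,s_j+S_j]$ be the smallest closed intervals containing $g(t_j)$ and $g'(t_j)$, respectively, for all $g\in\mathcal C_0$. Let $V:=\sup_{g\in\mathcal C_0}(g'(b+h)-g'(a-h))$. If $\mathcal C_0$ is empty or one of these numbers is infinite, put $I_1:=\mathbb R$.

For each $j$ fix four disjoint sets of $k$ main indices: two *left* sets with design points in $(t_j-h/2,t_j)$ and two *right* sets with design points in $(t_j,t_j+h/2)$. For $y\in\mathbb R$ consider the lines

$$\ell_l(x):=y+(s_j+lS_j/L)(x-t_j),\qquad0\le l\le L .$$

Let $\hat A_l^-$ and $\hat A_l^+$ be the values of $\hat A$ at the restrictions of $\sigma(\ell_l)$ to the first left set and the first right set. With $\hat A^-_{-1}:=0$ and $\hat A^-_{L+1}:=\hat A^+_{-1}:=1$, define

$$\hat\pi_j(y):=\sum_{l=0}^{L+1}(\hat A^-_l-\hat A^-_{l-1})\hat A^+_{l-1}.\tag{6}$$

This estimates a smoothed version of $1\{y\le f(t_j)\}$. Define $\hat\pi_j^*(y)$ in the same way from the other two sets, and put

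$$\hat P_j:=y_j+\int_{y_j}^{y_j+W_j}\hat\pi_j\,dy,\qquad
\hat Q_j:=\int_{y_j}^{y_j+W_j}\big[\hat\pi_j(1-\hat\pi_j^*)+\hat\pi_j^*(1-\hat\pi_j)\big]dy .$$

With $N:=10(L+2)^2M^4$ and $E:=Nh\big[\tau(\sum_jW_j^2)^{1/2}+4\beta\sum_jW_j\big]$, let

$$I_1:=\Big\{\vartheta:\Big|\vartheta-\sum_jw_j\hat P_j\Big|\le4h\sum_j\hat Q_j+5E+3h^2V+\frac{h^2}L\sum_jS_j\Big\}.$$

### 3.2. The interval $I_2$

We first choose a pilot estimate whose residuals look identically distributed. Let $k_0:=\lceil n^{2/3}\rceil$. For a run $B$ and an interval $T\subset\mathbb R$, let $N_B(T,g)$ be the number of $i\in B$ with $Y_i-g(x_i)\in T$. Let $\tilde f$ be any $g\in\mathcal C_0$, chosen measurably from the pilot data, such that

$$\big|N_B(T,g)^{1/2}-N_{B'}(T,g)^{1/2}\big|\le\log n\tag{7}$$

for all $T$ and all runs $B,B'\subset\mathcal I_0$ of size $k_0$ with design points in $\mathcal J$. If there is none, put $\tilde f:=0$. Write $\tilde\sigma:=\sigma(\tilde f)$.

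For each integer $k\in[k_0,n]$, cut the main indices with $x_i\in\mathcal J$ into $m_k$ consecutive blocks of size $2k$, dropping the remainder. For $z\in\mathbb R^n$ and $p=1,2$, let $Z_pz\in\mathbb R^{m_k}$ have as its $j$th coordinate $k^{-1/2}\sum z_i$, summed over the elements of $\mathcal I_p$ in block $j$.

Let $\kappa$ be the smallest $(1-\alpha+1/n)$-quantile of $|\sum_{i\notin\mathcal I_0}w(x_i)\xi_i|$, whose distribution is known. Let $\mathcal C$ consist of all $g\in\mathcal C_0$ having a sign vector $\sigma$ such that

$$\Big|\sum_{i\notin\mathcal I_0}w(x_i)\sigma_i\Big|\le\kappa\tag{8}$$

and, for every such $k$,

$$\langle Z_1(\tilde\sigma-\sigma),Z_2(\tilde\sigma-\sigma)\rangle\le\langle Z_1\tilde\sigma,Z_2\tilde\sigma\rangle+\tau\big(\|Z_1\tilde\sigma\|+\|Z_2\tilde\sigma\|+\tau m_k^{1/2}\big).\tag{9}$$

Then $I_2$ is the smallest closed interval containing $\{\theta(g):g\in\mathcal C\}$.

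### 3.3. Coverage

**Theorem 1.** *The interval $\hat I$ satisfies (2).*

*Proof for $I_1$.* Condition on pilot data for which $f\in\mathcal C_0$ and $I_1\ne\mathbb R$. Define $A_l^\pm,\pi_j,\pi_j^*,P_j,Q_j$ by replacing each $\hat A(\sigma)$ with $A(\mathbb E\sigma)$.

The numbers $A_l^-$ are nondecreasing in $l$, and the $A_l^+$ are nonincreasing. Hence, for independent $U,U'$ uniform on $[0,1]$, formula (6) says that

$$\pi_j(y)=\mathbb P\big(\text{for all }0\le l\le L:\ U\le A_l^-\text{ or }U'\le A_l^+\big).$$

With $p:=\min_l\max(A_l^-,A_l^+)$ it follows that

$$p^2\le\pi_j(y)\le1-(1-p)^2.\tag{10}$$

Put $\delta_j:=h(f'(t_j+h)-f'(t_j-h))+hS_j/L$. Convexity gives two facts.

(i) If $y=f(t_j)-r$ with $r\ge0$, then each $\ell_l$ is at most $f-r$ on one side of $t_j$.

(ii) If $y=f(t_j)+\delta_j+r$ with $r>0$, then the line $\ell_l$ with slope closest to $f'(t_j)$ is at least $f+r$ on $[t_j-h,t_j+h]$.

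For any line $\ell$, (1) implies $\mathbb E\sigma_i(\ell)\le0$ on the interval $\{f<\ell\}$ and $\mathbb E\sigma_i(\ell)\ge0$ elsewhere. By (4) and (10), both $\pi_j$ and $\pi_j^*$ are therefore at least $1/4$ in case (i) and at most $3/4$ in case (ii). Consequently

$$1\{y\le f(t_j)\}\le\pi_j+4\pi_j^*(1-\pi_j),\qquad1\{y\le f(t_j)+\delta_j\}\ge\pi_j-4\pi_j(1-\pi_j^*).$$

Integrating over $y$ yields $|P_j-f(t_j)|\le4Q_j+\delta_j$. Linear interpolation of $f$ changes $\theta(f)$ by at most $h^2V$, and $h\sum\delta_j\le2h^2V+h^2\sum S_j/L$. Thus

$$\Big|\theta(f)-\sum_jw_jP_j\Big|\le4h\sum_jQ_j+3h^2V+\frac{h^2}L\sum_jS_j .$$

The integrands of $\hat P_j$ and $\hat Q_j$ are signed sums of at most $10(L+2)^2$ products. Each product has at most four independent factors $\hat A$, and each factor has bias at most $\beta$. So $|\hat P_j-y_j|$ and $|\hat Q_j|$ are at most $NW_j$, and their biases are at most $4\beta NW_j$. Different $j$ use different observations. By (3), with probability at least $1-4n^{-4}$,

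$$\Big|\sum_jw_j(\hat P_j-P_j)\Big|\le E\quad\text{and}\quad h\Big|\sum_j(\hat Q_j-Q_j)\Big|\le E.\tag{11}$$

On this event $\theta(f)\in I_1$.

*Proof for $I_2$.* We test $g=f$ with $\sigma=\xi$. Condition (8) fails with probability at most $\alpha-1/n$. The left side of (9) minus $\langle Z_1\tilde\sigma,Z_2\tilde\sigma\rangle$ equals

$$-\langle Z_1\xi,Z_2\tilde\sigma\rangle-\langle Z_1\tilde\sigma,Z_2\xi\rangle+\langle Z_1\xi,Z_2\xi\rangle .$$

Given the pilot data, the two factors in each inner product are independent. Apply (3) conditionally to each of the three terms, and also to each coordinate of $\pm Z_2\xi$. This shows that (9) fails for a given $k$ with probability at most $(3+2m_k)n^{-4}\le5n^{-3}$.

Altogether, $\mathbb P(\theta(f)\notin\hat I)\le2n^{-2}+4n^{-4}+(\alpha-1/n)+5n^{-2}\le\alpha$. □

## 4. Asymptotic properties

Write $\varepsilon_i:=Y_i-f(x_i)$ and fix $K\ge8$. The following conditions are used only to bound the length $|\hat I|$. The interval does not depend on $K$, and the distributions may vary with $n$.

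**(A)** $|f|\le K$, and $\mathbb P(\varepsilon_i<r)$ and $\mathbb P(\varepsilon_i>-r)$ are at least $(1+r/K)/2$ for all $i$ and $0<r\le1/K$.

**(B)** $|f|\le K$, and $f'$ has Lipschitz constant $K$. The $\varepsilon_i$ have a common distribution function $F$, with a density between $1/K$ and $K$ on $[-1/K,1/K]$.

The requirement on the errors in (A) is a quantitative form of condition (A2) in [8]. Condition (B) implies (A).

**Theorem 2.** *(a) Under (A), $|\hat I|\le C(n\log n)^{-2/5}$ with probability at least $1-C/n$. The same bound holds for the distance from the midpoint of $I_1$ to $\theta(f)$.*

*(b) Let $r_n:=(n\log n)^{-2/5}$. For some $c>0$, every estimator $\hat\theta$ and every valid interval $I$ satisfy*

$$\sup\mathbb P\big(|\hat\theta-\theta(f)|\ge cr_n\big)\ge\tfrac12-o(1),\qquad\sup\mathbb P\big(|I|\ge cr_n\big)\ge1-2\alpha-o(1),$$

*where the suprema are over all distributions satisfying (1) and (A).*

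*(c) Restrict the suprema further by requiring that $1\le f''\le3$ and that each $\varepsilon_i$ has a density between $1/8$ and $1$ on $[-1/2,1/2]$. Then (b) still holds with $r_n:=n^{-2/5}(\log n)^{-3/5}$.*

Under (B), put $H:=2F-1$ and $q(y):=H(y)/y$. Then $0\le q\le2K$, and $q(y)\ge2/K$ for $0<|y|\le1/K$. Define

$$\Delta_n(F):=\sup_{y\ne0}\ \omega_n(y)\,\big|q(y)-q(n^{-4/9})\big|,\qquad\omega_n(y):=\min\Big(|y|,\frac1{n|y|^{5/4}}\Big).$$

The weight $\omega_n$ is largest at $|y|=n^{-4/9}$, so $\Delta_n(F)\le2Kn^{-4/9}$.

**Theorem 3.** *Assume (B).*

*(a) With probability at least $1-C/n$,*

$$|\hat I|\le C\big(n^{-1/2}+\Delta_n(F)\log^2n\big).$$

*(b) Suppose also that $f''\ge1/K$ almost everywhere, and let $\epsilon>0$. There are $c>0$ and $n_0$, depending only on $(w,K,\epsilon)$, such that for $n\ge n_0$ every valid interval $I$ satisfies*

$$\mathbb P\big(|I|\ge c\,(n^{-1/2}+\Delta_n(F))\big)\ge1-2\alpha-\epsilon .$$

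*(c) Let $F$ be fixed and differentiable at $0$, with $\Delta_n(F)\log^2n=o(n^{-1/2})$. Then, with the standard normal quantile $z_{1-\alpha/2}$,*

$$\sqrt n\,|\hat I|\le z_{1-\alpha/2}\,\|w\|_2/F'(0)+o_p(1).$$

Part (b) holds at each individual pair $(f,F)$, and $I$ may be tailored to that pair. The bound in (c) is the length of the efficient Wald interval; see Section 6.

In the proofs $n$ is large, and "with high probability" means with probability $1-O(1/n)$. Put $\Gamma(t,h):=2h\,(f'(t+2h)-f'(t-2h))$.

**Lemma 2.** *Let $g$ be convex, $e:=g-f$ and $[t-2h,t+2h]\subset(0,1)$. Then $[t-2h,t+2h]$ contains an interval of length $h/4$ throughout which one of the functions $e,-e$ is at least $|e(t)|/2-\Gamma(t,h)$.*

*Proof.* Let $\ell$ be the tangent of $f$ at $t$. Put $u:=g-\ell$ and $y:=|e(t)|=|u(t)|$. Then $u$ is convex, and $|u-e|\le\Gamma(t,h)$ on $[t-2h,t+2h]$. If $u\ge y$ at $t$ or at $t+h$, then $u\ge y$ on one side of that point. Otherwise $u(t)=-y$ and $u(t+h)<y$, so $u\le-y/2$ on $[t,t+h/4]$. □

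**Lemma 3.** *Assume (A). With high probability, every $e=g-f$ with $g\in\mathcal C_0$ satisfies $\min_{\mathcal J}|e|\le Cn^{-1/2}\log n$ and*

$$|e(t)|+h|e'(t)|\le C\Big(\frac{\log n}{\sqrt{nh}}+\Gamma(t,2h)\Big)\quad\text{for }t\in\mathcal J,\ n^{-1/2}\le h\le n^{-1/6}.$$

*Proof.* Consider the runs $B\subset\mathcal I_0$ with $r_B:=3K\tau|B|^{-1/2}\le1/K$. By (A) and (3), with high probability $\sum_B\sigma_i(f+r_B)\le-2\tau|B|^{1/2}$ for all of them. Then no $g\in\mathcal C_0$ has $e\ge r_B$ throughout $B$. By symmetry, the same holds for $-e$.

An interval of length $h/4$ contains a run with $r_B\le C\log n/\sqrt{nh}$. So Lemma 2 gives $|e(t)|\le C\log n/\sqrt{nh}+2\Gamma(t,h)$, and likewise at $t\pm h$. The bound on $e'$ follows because $g'(t)$ lies between the difference quotients of $g$ over $[t-h,t]$ and $[t,t+h]$. For the bound on $\min|e|$, let $B$ consist of all pilot indices with $x_i\in\mathcal J$ and use the continuity of $e$. □

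*Proof of Theorem 2(a).* We use the notation of Sections 3.1 and 3.3. Assume that $f\in\mathcal C_0$ and that (11) and the conclusion of Lemma 3 hold.

Since $|f|\le K$, the derivative $f'$ is bounded near $\mathcal J$. Hence $V\le C$ and $\sum_j\Gamma(t_j,2h)\le Ch$. Also $(nh\log n)^{-1/2}\asymp h^2$. Lemma 3, applied with bandwidths $h$ and $n^{-1/3}$, yields

$$h\sum_j(W_j+hS_j)\le Ch^2(\log n)^{3/2},\qquad\max_jW_j=\tilde O(n^{-1/3}).$$

Therefore $h^2\sum S_j/L\le Ch^2$, $h\sum\delta_j\le Ch^2$ and $h(\sum W_j^2)^{1/2}=\tilde O(n^{-7/15})$. By Lemma 1, $N=\tilde O(n^{1/50})$ and $N\beta=O(n^{-1/6})$. It follows that $E=o(h^2)$.

In cases (i) and (ii) only values $r\le W_j\le1/K$ occur. By (A), the relevant signs have means at least $r/K$ in case (i) and at most $-r/K$ in case (ii). By (4) and (10), the integrand of $Q_j$ is then at most $4\Psi(-\lambda\sqrt k\,r/K)$. For the remaining $y$ it is at most $1$. Hence

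$$Q_j\le\delta_j+8\int_0^\infty\Psi(-\lambda\sqrt k\,r/K)\,dr\le\delta_j+\frac C{\lambda\sqrt k}\le\delta_j+Ch^2 .$$

Together with (11) this gives $|I_1|\le Ch^2\le C(n\log n)^{-2/5}$. On the same event $\theta(f)\in I_1$. □

*Proof of Theorem 3(a) and (c), step I: linearizing the signs.* Apply Lemma 3 with $h=(n^{-1}\log^2n)^{1/5}$, and let $\rho:=C_0(n^{-1}\log^2n)^{2/5}$ with $C_0$ large. With high probability, all $e=g-f$ with $g\in\mathcal C_0$ satisfy $|e|\le\rho$ and $|e'|\le\rho^{1/2}$ on $\mathcal J$.

Put $\eta:=n^{-8/15}\log^2n$. We claim that with high probability

$$\Big|\sum_{i\in B}\big(\xi_i-\sigma_i-H(e(x_i))\big)\Big|\le\eta\max(|B|,k_0).\tag{12}$$

This holds simultaneously for all runs $B$ with design points in $\mathcal J$, all functions $e$ with $|e|\le5\rho$ and Lipschitz constant $\rho^{1/2}$ on $\mathcal J$, and all sign vectors $\sigma$ of $f+e$.

Suppose first that $|B|\le k_0$ and that $e$ is a constant in $n^{-1}\mathbb Z\cap[-6\rho,6\rho]$. The summands are then centred with variance $O(\rho)$. Bernstein's inequality and a union bound give the bound $C(k_0\rho\log n)^{1/2}=o(k_0\eta)$.

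On such a run, a general $e$ lies strictly between two of these constants which differ by $O(\rho^{1/2}Gk_0/n)=o(\eta)$. Signs are monotone in $e$, and $H$ is Lipschitz near $0$, so the bound $o(k_0\eta)$ persists. Cutting longer runs into pieces proves (12).

*Step II: the pilot estimate.* We show that $\tilde f$ can be inaccurate only if $H$ is nearly linear.

With high probability, $N_B(T,f)^{1/2}$ is within $C(\log n)^{1/2}$ of $(k_0\mathbb P(\varepsilon_1\in T))^{1/2}$ for all $B$ and $T$ in (7). To see this, pass to uniform variables by the quantile transformation and apply Bernstein's inequality to intervals with endpoints in $n^{-1}\mathbb Z$. So $f$ satisfies (7), and we may assume that $\tilde f$ belongs to $\mathcal C_0$ and satisfies (7).

Let $d:=\tilde f-f$, $R:=\max_{\mathcal J}|d|$ and $r:=\max_{\mathcal J}d-\min_{\mathcal J}d\le2\rho$. By Lemma 3,

$$R\le r+Cn^{-1/2}\log n.\tag{13}$$

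Let $-4\rho\le y<y'\le4\rho$ and $x\in\mathcal J$. Let $B$ be a run as in (7) which is nearest to $x$. Applying (12) to $d+y$ and $d+y'$ gives

$$2k_0^{-1}N_B([y,y'),\tilde f)=H(y'+d(x))-H(y+d(x))+O(\eta).$$

These counts are $O(k_0\rho)$, so by (7) they differ between runs by $O(k_0\eta)$. Thus $H(y'+d(x))-H(y+d(x))$ varies by only $O(\eta)$ as $x$ ranges over $\mathcal J$. Take $\{y,y'\}=\{-\min d,\ z-\min d\}$. Since $d$ is continuous, we obtain

$$|H(z+t)-H(z)-H(t)|\le C\eta\quad\text{for }|z|\le3\rho,\ 0\le t\le r .$$

Suppose that $r>0$. The same inequality holds for $H_0(z):=H(z)-q(r)z$, and $H_0(r)=0$. So a shift by $r$ changes $H_0$ by at most $C\eta$. Taking $z=t$, as in Hyers [11], gives

$$2\sup_{[0,r]}|H_0|\le\sup_{[0,2r]}|H_0|+C\eta\le\sup_{[0,r]}|H_0|+2C\eta .$$

Hence $|H_0|\le2C\eta$ on $[0,r]$, and repeated shifts give

$$|H(z)-q(r)z|\le C\eta\,(1+|z|/r)\quad\text{for }|z|\le\rho.\tag{14}$$

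*Step III: level sets.* Given the pilot data, $\|\mathbb EZ_p\tilde\sigma\|\le Cn^{1/2}R$ for $p=1,2$. Apply (3) to the centred parts of $Z_1\tilde\sigma$ and $Z_2\tilde\sigma$ as in the proof of Theorem 1. With high probability, the right side of (9) is then at most $C(nR^2+m_k^{1/2}\log n)$ for all $k$.

Let $g\in\mathcal C$, with a sign vector $\sigma$ satisfying (8) and (9), and let $e:=g-f$. Write $\bar H_j$ for the mean of $H(e(x_i))$ over block $j$. By (12), applied to $e$ and to $d$, the $j$th coordinates of $Z_1(\tilde\sigma-\sigma)$ and $Z_2(\tilde\sigma-\sigma)$ both equal $k^{1/2}(\bar H_j+O(R+\eta))$. Since $n\eta^2\le1$, (9) implies

$$k\sum_j\bar H_j^2\le C(nR^2+m_k^{1/2}\log n).\tag{15}$$

For $n^{-4/9}\le y\le\rho$ choose $h:=(y/(32K))^{1/2}$ and $k:=\lfloor nh/40\rfloor\ge k_0$. Then $\Gamma(t,h)\le y/4$ and $m_k\le Cy^{-1/2}$. If $t\in[a,b]$ and $|e(t)|\ge y$, the interval provided by Lemma 2 contains a whole block. That block lies within distance $2h$ of $t$ and has $|\bar H_j|\ge cy$. Counting such blocks by (15) and using (13), we get

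$$\operatorname{Leb}\{t\in[a,b]:|e(t)|\ge y\}\le C\Big(\frac{r^2}{y^2}+\frac{\log n}{ny^{9/4}}\Big).\tag{16}$$

*Step IV: conclusion.* Suppose first that $r^2\le n^{-1}\rho^{-1/4}$, and put $q_*:=q(n^{-4/9})$. The second term in (16) then dominates the first. By the definition of $\Delta_n$,

$$|H(z)-q_*z|\le\Delta_n(F)\max(1,n|z|^{9/4}).$$

Summing over the $O(\log n)$ dyadic levels of $|e|$ between $n^{-4/9}$ and $\rho$ gives $\int_a^b|H(e)-q_*e|\le C\Delta_n(F)\log^2n$.

Otherwise $1/r=\tilde O(n^{9/20})$, and we put $q_*:=q(r)$. Integrating (16) over $y$, with its right side truncated at $1$, gives $\int_a^b|e|\le C(r+n^{-4/9}\log n)$. Now (14) yields

$$\int_a^b|H(e)-q_*e|=\tilde O(n^{-8/15-4/9+9/20})=\tilde O(n^{-19/36}).$$

In both cases $q_*$ does not depend on $g$, and $q_*=q(y)$ for some $y\in(0,2\rho]$.

By (12) and summation by parts,

$$\sum_{i\notin\mathcal I_0}w(x_i)(\xi_i-\sigma_i)=n(1-1/G)\int wH(e)+O(n\eta).$$

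Compare two members of $\mathcal C$ and use (8). This gives

$$q_*|I_2|\le\frac{2\kappa}{n(1-1/G)}+C\Delta_n(F)\log^2n+\tilde O(n^{-19/36}).$$

The last term is $o(n^{-1/2})$. By the central limit theorem, $\kappa=(z_{1-\alpha/2}+o(1))\sqrt n\,\|w\|_2$. Part (a) follows since $q_*\ge2/K$, and part (c) since $q_*\to2F'(0)$. □

## 5. Lower bounds

Both proofs compare two priors on the model. Suppose that the resulting distributions of the data are within total variation distance $\epsilon$. Suppose also that, with prior probability $1-o(1)$, $\theta$ falls into two respective sets at distance $s$. Then any estimator errs by at least $s/2$ with probability at least $(1-\epsilon)/2-o(1)$ under one of the priors. A valid interval meets both sets, and so has length at least $s$, with probability at least $1-2\alpha-\epsilon-o(1)$ under the first prior.

Consider a distribution which gives mass $1/2$ to each open half-line. *Tilting it by $u\in(-1,1)$* means multiplying it by the density $1+u\operatorname{sign}(\cdot)$. If independent variables are tilted by $\mathbf u=(u_i)$, the likelihood ratios $\mathcal L_{\mathbf u}$ satisfy

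$$\mathbb E\,\mathcal L_{\mathbf u}\mathcal L_{\mathbf u'}=\prod_i(1+u_iu_i').\tag{17}$$

Fix an interval $\mathcal J_0\subset(a,b)$ on which $|w|$ is bounded away from zero.

*Proof of Theorem 2(b) and (c).* Let $\iota:=0$ for (b) and $\iota:=1$ for (c). Put $D:=\lceil\log n\rceil$. With $C_1$ large, let $h:=C_1(nD)^{-1/5}$ if $\iota=0$ and $h:=C_1(D/n)^{1/5}$ if $\iota=1$. Define

$$\bar u:=\Big(\frac D{50nh}\Big)^{1/2},\qquad\delta:=\frac{\bar u}{10D}.$$

In both cases $\delta\asymp r_n$.

Pack $\mathcal J_0$ with cells of length $h$. Take smooth functions $\phi,\phi^*:\mathbb R\to[0,1]$ supported in $[0,1]$, with $\phi^*\not\equiv0$ and $\phi=1$ on the support of $\phi^*$. Let $\phi_j,\phi_j^*$ be their rescalings to cell $j$.

Given numbers $u_j\in[-\bar u,\bar u]$, let $U_i$ have the uniform distribution on $[-1,1]$ tilted by $\sum_ju_j\phi_j(x_i)$. A tilt by $u$ moves the median to $v(u):=u/(1+|u|)$. With $[s]_\delta:=\max(-\delta,\min(s,\delta))$ let

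$$Y_i:=x_i^2+\iota U_i+\sum_j\phi_j^*(x_i)[U_i]_\delta .$$

The median curve is

$$f(x)=x^2+\sum_j\big(\iota\,v(u_j\phi_j(x))+\phi_j^*(x)\zeta(u_j)\big),\qquad\zeta(u):=[v(u)]_\delta .$$

We have $|f''-2|\le C(\iota\bar u+\delta)/h^2\le1$ for large $C_1$. Each $Y_i$ is a nondecreasing, $2$-Lipschitz function of $U_i$, whose density lies in $[1/4,3/4]$. This implies (A). For $\iota=1$ that function has slopes in $[1,2]$, which gives the density bounds in (c).

No polynomial of degree $D$ is within $\delta/2$ of $\zeta$ on $[-\bar u,\bar u]$. Indeed, such a polynomial would be bounded by $3\delta/2$. By Bernstein's inequality for polynomials, its derivative on $[-\bar u/2,\bar u/2]$ would be at most $\sqrt3D\delta/\bar u<1/4$. Yet it would have to increase by $\delta$ over $[-2\delta,2\delta]$.

By the Hahn–Banach and Riesz theorems, there are thus probability measures $\Lambda_0,\Lambda_1$ on $[-\bar u,\bar u]$ with equal moments up to order $D$ and $\int\zeta\,d(\Lambda_1-\Lambda_0)\ge\delta$. Our two priors draw the $u_j$ independently from $\Lambda_0$ and from $\Lambda_1$, respectively.

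Since $v(u)=u+O(u^2)$, the prior means of $\theta(f)$ differ by at least $c\delta-O(\bar u^2)\ge c\delta/2$. The prior standard deviations are $O(h^{1/2}\bar u)=o(\delta)$.

A cell contains at most $2nh$ design points. Expand (17) in powers of $u_ju_j'$. The squared $L_2$ distance between the two mixture likelihood ratios of the $U_i$ in one cell is then at most

$$4\sum_{l>D}\frac{(2nh\bar u^2)^l}{l!}\le4\sum_{l>D}\Big(\frac e{25}\Big)^l\le n^{-2}.$$

Summing over cells, the total variation distance is $O(1/(nh))=o(1)$. The same holds for the data, which are a fixed function of the $U_i$. □

*Proof of Theorem 3(b).* The first prior is the point mass at $(f,F)$. Put $\tilde H:=H/(1-|H|)$. For small $|y|$, tilting $F$ by $\tilde H(y)$ moves its median to $y$. So tilting each $\varepsilon_i$ by $u_i:=\tilde H(e(x_i))$ produces the median curve $f+e$, which is convex if $|e''|\le1/K$.

Take first $e=c_1n^{-1/2}\phi$ for a fixed smooth bump $\phi\ge0$ in $\mathcal J_0$. By (17), the $\chi^2$-divergence is at most $\exp(Cc_1^2)-1$. For small $c_1$ this gives the lower bound $cn^{-1/2}$. We may therefore assume that $\Delta:=\Delta_n(F)>4Kn^{-1/2}$.

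*Choice of two heights.* Choose $y$ such that $\omega:=\omega_n(y)$ satisfies $\omega|q(y)-q(n^{-4/9})|\ge\Delta/2$. Then $n^{-1/2}\le\omega\le n^{-4/9}$, and hence $|y|\le n^{-2/5}$. Consider the chain $(y,-\omega,n^{-4/9})$ if $y>0$, and $(y,\omega,-\omega,n^{-4/9})$ if $y<0$. Some two neighbours $z,z'$ in it have opposite signs and satisfy

$$|z'|=\omega\le\omega_n(z),\qquad|z|\le n^{-2/5},\qquad\omega|q(z)-q(z')|\ge\Delta/6 .$$

*Choice of a profile.* Let $\psi_1:\mathbb R\to[0,1]$ be smooth, supported in $[0,2]$ and equal to $1$ near $1$, with $\int\psi_1=1$. Obtain $\psi_2$, supported in $[0,3]$, by inserting a plateau of length one at the point $1$. For $p=1,2$ put $q_p(z):=\int H(z\psi_p)/(pz)$. Then $q=2q_2-q_1$. So for one value of $p$, which we fix,

$$\omega|q_p(z)-q_p(z')|\ge\Delta/18.\tag{18}$$

Let $a_z:=\int\tilde H(z\psi_p)=pz\,(q_p(z)+O(|z|))$. Then $g_z:=\tilde H(z\psi_p)/a_z$ is a probability density on $[0,3]$. Define $a_{z'}$ and $g_{z'}$ likewise.

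*The second prior.* Put $h:=C_2|z|^{1/2}$ with $C_2$ large, and pack $\mathcal J_0$ with cells $[x_0,x_0+6h]$. Independently in each cell, writing $v:=(x-x_0)/h$, let

$$e(x):=\begin{cases}z\,\psi_p(v-S')&\text{with probability }c_1\omega/|a_z|,\\ z'\psi_p(v-S)&\text{with probability }c_1\omega/|a_{z'}|,\\0&\text{otherwise,}\end{cases}$$

where $S$ has density $g_z$ and $S'$ has density $g_{z'}$. For small $c_1$ the two probabilities sum to at most one, and for large $C_2$ we have $|e''|\le1/K$.

Each bump is thus positioned according to the shape of the other. As a result the mean tilt vanishes at every point:

$$\mathbb E\tilde H(e(x))=c_1\omega\,(\operatorname{sign}z+\operatorname{sign}z')\,(g_z*g_{z'})(v)=0 .$$

Let $\mathbf u,\mathbf u'$ be independent copies of the tilts in one cell, and let $X:=\langle\mathbf u,\mathbf u'\rangle$. Then $\mathbb EX=0$, $|X|\le Cnhz^2\le C$, and

$$\mathbb EX^2\le(\mathbb E\|\mathbf u\|^2)^2\le C(c_1nh\omega|z|)^2 .$$

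By (17), the mixture likelihood ratio of the cell has second moment at most $\mathbb E\exp(X)\le1+C\,\mathbb EX^2$. There are $O(1/h)$ cells, and $\omega\le n^{-1}|z|^{-5/4}$. So the total $\chi^2$-divergence is at most

$$\exp(Cc_1^2n^2\omega^2|z|^{5/2})-1\le\exp(Cc_1^2)-1 .$$

Fix $c_1$ so small that the total variation distance is at most $\epsilon/2$.

*Separation.* Since $w$ is Lipschitz, one cell contributes to $\mathbb E\theta(e)$ the amount

$$c_1\omega h\,w(x_0)\operatorname{sign}(z)\Big(\frac1{q_p(z)}-\frac1{q_p(z')}\Big)+O(\omega h^2).$$

By (18), and since $\omega h=o(n^{-1/2})$, we get $|\mathbb E\theta(e)|\ge c\Delta$. Finally,

$$\operatorname{Var}\theta(e)\le Ch\omega|z|\le Cn^{-1}|z|^{1/4}=o(\Delta^2).$$

Hence $|\theta(f+e)-\theta(f)|\ge c\Delta/2$ with prior probability $1-o(1)$. □

## 6. Examples

Let $f(x)=x^2$, and let the errors be identically distributed with density $p$ and median zero.

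**Smooth densities.** Suppose that $p(0)>0$ and $|p(y)-p(0)|=O(|y|^\gamma)$ with $0<\gamma\le1$. Then $\Delta_n(F)=O(n^{-4(1+\gamma)/9})$, so Theorem 3(c) applies when $\gamma>1/8$. This covers Gaussian, Laplace and Student errors.

The constant in Theorem 3(c) matches the information bound of model (1). For smooth $\tilde w$, the tilted submodel with $e=t\tilde w$ has Fisher information $(4+o(1))\,np(0)^2\int\tilde w^2$ at $t=0$, while $\theta$ has derivative $\int w\tilde w$. Letting $\tilde w\to w$ in $L_2$ gives the variance bound $\|w\|_2^2/(4np(0)^2)$. Thus finite-sample validity under (1) costs nothing to first order.

**A cusp.** Let $p(y)=p(0)-|y|^\gamma$ near $0$. Taking $y=n^{-4/9}/2$ in the definition of $\Delta_n$ shows that $\Delta_n(F)\asymp n^{-4(1+\gamma)/9}$. For $\gamma<1/8$, no valid interval has length $O_p(n^{-1/2})$, even if the errors are symmetric.

**A jump.** Let $p=1/2$ on $[-1,0]$ and $p=1/4$ on $(0,2]$. Then $\Delta_n(F)=n^{-4/9}/2$ for large $n$. At this one fixed distribution the optimal length is $n^{-4/9}$, up to a factor $\log^2n$.

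Some questions remain open. There is a gap of $\log^2n$ between parts (a) and (b) of Theorem 3, and a gap of $(\log n)^{1/5}$ between parts (a) and (c) of Theorem 2. We give no efficient algorithm for $\tilde f$ or $I_2$, and the tuning constants were chosen for the proofs rather than for moderate sample sizes.
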